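# From States to Channels: Continuity Bounds of Optimal Order on Capacities under an Input Energy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sensitive the capacities of an infinite-dimensional quantum channel are to perturbations when only the input is energy constrained. Capacities are given by their standard entropic formulas, and channels are compared in the energy-constrained diamond distance $\varepsilon\le1/2$. Suppose that the input Hamiltonian satisfies the Gibbs hypothesis and that the energy $E>0$ is at least its second eigenvalue. We prove that the moduli of continuity of the quantum, private, classical, entanglement-assisted and Holevo capacities all lie within a factor $8$ of $\varepsilon F(E/\varepsilon)+h(\varepsilon)$, where $F$ is the maximal entropy at a given energy. For Hamiltonians with discrete spectrum, the Gibbs hypothesis is also necessary for continuity. For $\ell$ bosonic modes and fixed $E\ge1$, the moduli of the quantum and private capacities are asymptotic to $(2\ell+1)\varepsilon\log(1/\varepsilon)$. In finite input dimension we determine these two moduli up to $o(\varepsilon)$. The leading constant for the classical capacity is determined only within a factor of two. Finally, we show that finite entropy can replace Shirokov's FA-property as the condition for continuity in the channel.

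## I. Introduction

The von Neumann entropy of an infinite-dimensional system becomes continuous once the mean energy is bounded, provided that the Hamiltonian satisfies the Gibbs hypothesis. Winter [1] made this quantitative. Becker, Datta and Jabbour [2] found the tight bound for sufficiently close states, and with Shirokov they extended it to all distances [3].

One motivation given in [2] is the control of optimal communication rates, and two of the open problems listed there bear on channels. The ninth asks about tight continuity bounds for capacities in the setting of [4], where only the input is constrained. The seventh asks whether results proved under the finite-dimensional approximation (FA) property hold for all states of finite entropy. This article addresses the part of each problem that concerns continuity in the channel.

**Capacities under an energy constraint.** The quantum, private and classical capacities are regularized quantities. Following Leung and Smith [5], one compares two channels by exchanging their uses one at a time. Each step changes a conditional mutual information between three systems, none of which is controlled by the input energy.

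Two ways around this are known. Winter [6] and Shirokov [7] assume that the channels also keep an output energy bounded; see also [8]. Shirokov [4] allows arbitrary outputs but works with the Bures distance, which can be as large as the square root of the diamond distance. He also needs the condition $(\operatorname{Tr}e^{-\beta\hat H})^\beta\to1$ as $\beta\downarrow0$, which is stronger than the Gibbs hypothesis. The entanglement-assisted capacity is single-letter and does not meet this obstacle [7].

Our bounds use the diamond distance, assume nothing about the output, and need only the Gibbs hypothesis. They have the optimal order for every such Hamiltonian. For bosonic inputs, the order $\sqrt\varepsilon\log(1/\varepsilon)$ that follows from [4] becomes $\varepsilon\log(1/\varepsilon)$, and we find the exact leading coefficient for all capacities except the classical one.

**Finite dimensions.** For output dimension $d_B$, Shirokov [9] proved the bound $2\varepsilon\log d_B+g(\varepsilon)$ for the quantum capacity, and twice this for the private capacity. We remove the extra factor of two. Berta, Costa Rico, Kossmann, Lami and Zeiss [10] showed that the modulus of the entanglement-assisted capacity in input dimension $d$ is $\varepsilon\log(d^2-1)+h(\varepsilon)$ for $\varepsilon\le1-d^{-2}$. We show that the quantum and private capacities have the same modulus up to $o(\varepsilon)$.

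**FA-property.** Shirokov [11] proved that the basic information quantities are uniformly continuous in the channel if the input state has the FA-property. By [2], this property is strictly stronger than finite entropy. We show that finite entropy is the exact condition.

**Methods.** We write the difference between $n$ uses of two channels as the change of one alternating sum of mutual informations. We then truncate Frenkel's integral formula for the relative entropy [12], [13]. Its integrands obey data processing, so the truncation preserves the alternating structure. The idea of proving continuity bounds from this formula is due to Berta, Lami and Tomamichel [14]. The mixing argument that we use throughout is that of Alicki, Fannes and Winter [15], [1].

**Summary of the results and layout.**

- *Reduction to one channel use:* Section III-A introduces alternating informations and proves Lemma III.1.
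- *General Hamiltonians:* Theorem 1 in Section III-B determines all five moduli up to absolute constants.
- *Bosonic systems:* Theorem 2 in Section III-C gives the leading terms when the number of energy levels grows polynomially.
- *FA-property:* Theorem 3 in Section III-D treats inputs of finite entropy.
- *Single-letter bounds:* Section III-E bounds the capacities of approximately degradable channels using only the input energy.
- *Finite dimensions:* These results are stated in Theorem 4 in Section III-F.

## II. Mathematical preliminaries

**Notation.** Hilbert spaces are separable and logarithms are natural. We write $S$ for the von Neumann entropy, $D$ for the relative entropy and $h$ for the binary entropy. We also use the increasing function
$$g(x)=(1+x)\log(1+x)-x\log x=(1+x)\,h\Big(\frac{x}{1+x}\Big).$$
A state $\rho$ on $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ has a purification $|\psi_\rho\rangle=\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle$ on $AA'$, where $A'\cong A$. Every extension of either marginal is obtained from $\psi_\rho$ by applying a channel to the other factor.

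### A. Hamiltonians and distances

Except in Section III-F, the input $A$ is infinite-dimensional. Its Hamiltonian $\hat H$ has compact resolvent, eigenvalues $0=E_1\le E_2\le\dots$ and a ground state $|0\rangle$. It satisfies the *Gibbs hypothesis* if $Z(\beta)=\operatorname{Tr}e^{-\beta\hat H}<\infty$ for all $\beta>0$. In that case
$$F(E):=\sup_{\operatorname{Tr}\hat H\rho\le E}S(\rho)=\inf_{\beta>0}\big(\beta E+\log Z(\beta)\big).\tag{2.1}$$
By Ky Fan's principle, $\sum_i\lambda_iE_i\le\operatorname{Tr}\hat H\rho$.

For channels $\Phi,\Psi$ from $A$ to $B$, set
$$d_\rho(\Phi,\Psi)=\tfrac12\big\|((\Phi-\Psi)\otimes\mathrm{id})(\psi_\rho)\big\|_1,\qquad d_E(\Phi,\Psi)=\sup_{\operatorname{Tr}\hat H\rho\le E}d_\rho(\Phi,\Psi).$$
Thus $2d_E$ is the energy-constrained diamond norm of $\Phi-\Psi$ [6], [7].

### B. Capacities

Let $\rho$ have finite entropy and let $\mathcal E=\{p_x,\rho_x\}$ be a finite ensemble with average $\rho$. For a channel $\Phi$, define
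$$I(\rho,\Phi)=I(A':B),\qquad I_c(\rho,\Phi)=I(\rho,\Phi)-S(\rho),$$
$$\chi(\mathcal E,\Phi)=I(X:B),\qquad I_p(\mathcal E,\Phi)=I_c(\rho,\Phi)-\sum_xp_xI_c(\rho_x,\Phi).$$
If $\Phi^c$ is a complementary channel, then [16]
$$2I_c(\rho,\Phi)=I(\rho,\Phi)-I(\rho,\Phi^c),\qquad I_p(\mathcal E,\Phi)=\chi(\mathcal E,\Phi)-\chi(\mathcal E,\Phi^c).\tag{2.2}$$

A state or ensemble on $A^n$ is *admissible* if its mean marginal $\bar\rho=\frac1n\sum_i\rho_{A_i}$ has finite entropy and energy at most $E$. The quantum, private and classical capacities $Q,P,C$ are the suprema of $\frac1nI_c$, $\frac1nI_p$ and $\frac1n\chi$ for $\Phi^{\otimes n}$, over all $n$ and all admissible inputs. The quantities $C_{\rm ea}$, $C_\chi$ and $Q^{(1)}$ are the suprema of $I$, $\chi$ and $I_c$ with $n=1$. As in [4], we take these expressions as definitions. For the coding theorems and their hypotheses, see [17], [18].

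For $\mathcal C\in\{Q,P,C,C_{\rm ea},C_\chi\}$, the *modulus of continuity* is
$$\Delta_{\mathcal C}(\varepsilon)=\sup\big\{|\mathcal C(\Phi)-\mathcal C(\Psi)|:\ d_E(\Phi,\Psi)\le\varepsilon\big\},$$
where the output space is arbitrary. Subdividing the segment between two channels shows that
$$\Delta_{\mathcal C}(\varepsilon+\varepsilon')\le\Delta_{\mathcal C}(\varepsilon)+\Delta_{\mathcal C}(\varepsilon').\tag{2.3}$$

### C. Analytical background

The mutual information $I(B:Y)=D(\omega_{BY}\|\omega_B\otimes\omega_Y)$ has the following properties in infinite dimensions [19]. It obeys data processing. It is at most twice the entropy of either marginal, and at most $S(\omega_B)$ if $Y$ is classical. It satisfies the chain rule
$$I(R:BW)+I(B:W)=I(B:RW)+I(R:W).\tag{2.4}$$
When $I(Y:BG)$ is finite, $I(Y:G|B)=I(Y:BG)-I(Y:B)$ is nonnegative and does not increase under channels on $Y$.

For states $\sigma,\tau$ and $t\ge1$, let $K_t(\sigma\|\tau)=\operatorname{Tr}(\sigma-t\tau)_+\in[0,1]$. This function is jointly convex, is continuous in trace norm, and obeys data processing. Frenkel's formula [12], in the form given in [13], reads
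$$D(\sigma\|\tau)=\int_1^\infty\Big(\frac{K_t(\sigma\|\tau)}{t}+\frac{K_t(\tau\|\sigma)}{t^2}\Big)dt.\tag{2.5}$$
It extends to infinite dimensions as follows. Apply channels with finite-dimensional range that converge strongly to the identity. The left side converges by data processing and lower semicontinuity, and the right side by data processing and Fatou's lemma.

## III. Main results

### A. Reduction to one channel use

Fix a chain of channels $A'\to Y_1\to\dots\to Y_m$. For a state $\omega$ on $BA'$ with $S(\omega_{A'})<\infty$, we call
$$\mathcal I(\omega)=\sum_{k=1}^m(-1)^{k-1}I(B:Y_k)$$
an *alternating information of length $m$*. We write $\mathcal I_\rho(\Phi)=\mathcal I((\Phi\otimes\mathrm{id})\psi_\rho)$.

An alternating sum of nonnegative, nonincreasing terms lies between zero and its first term. Hence
$$0\le\mathcal I(\omega)\le I(B:Y_1)\le c\,S(\omega_{A'}),\tag{3.1}$$
with $c=2$ in general and $c=1$ if $Y_1$ is classical.

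Next let $\mathcal D$ be a channel from $B$ to $B'$ with environment $G$. The losses $I(B:Y_k)-I(B':Y_k)=I(Y_k:G|B')$ are also nonnegative and nonincreasing in $k$. Therefore
$$0\le\mathcal I(\omega)-\mathcal I(\mathcal D\omega)\le I(B:A')_\omega-I(B':A')_{\mathcal D\omega}.\tag{3.2}$$

**Lemma III.1.** *Let $\mathcal J$ be one of $I,I_c,\chi,I_p$, evaluated on an input on $A^n$ whose mean marginal $\bar\rho$ has finite entropy. For any channels $\Phi,\Psi$ there is an alternating information of length at most $4$ such that*
$$\tfrac1n\big(\mathcal J(\Phi^{\otimes n})-\mathcal J(\Psi^{\otimes n})\big)=\mathcal I_{\bar\rho}(\Phi)-\mathcal I_{\bar\rho}(\Psi).$$

*Proof.* Purify the ensemble as $\sum_x\sqrt{p_x}\,|\phi_x\rangle_{A^nR}|x\rangle_{\hat X}$, and let $X$ be the result of measuring $\hat X$. Put $R_1=R\hat X$, $R_2=RX$ and $R_3=X$, and let $M_k=I(R_k:B^n)$. Then $I=M_1$ and $\chi=M_3$. Up to terms independent of the channel, $I_c=M_1$ and $I_p=M_1-M_2+M_3$. Since $S(\rho)\le\sum_iS(\rho_{A_i})\le nS(\bar\rho)$, all mutual informations below are finite.

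Choose $i\in\{1,\dots,n\}$ uniformly and record it in a classical register $T$. Apply $\Phi$ to the inputs before $i$ and $\Psi$ to those after $i$. Call these $n-1$ outputs $W$, and call the untouched input $A$. The resulting state extends $\bar\rho$, so it defines a chain
$$A'\to Y_1=R_1WT\to Y_2=R_2WT\to Y_3=R_3WT\to Y_4=WT.$$
Now telescope over $i$ and use (2.4). The term $I(R_k:W)$ does not depend on the channel applied at position $i$. Thus, for $k=1,2,3$,
$$\tfrac1n\big(M_k(\Phi^{\otimes n})-M_k(\Psi^{\otimes n})\big)=\big[I(B:Y_k)-I(B:Y_4)\big]^\Phi_\Psi,\tag{3.3}$$
where the bracket denotes the value with $\Phi$ applied to $A$ minus the value with $\Psi$. This gives length $2$ for $I$, $I_c$ and $\chi$. For $M_1-M_2+M_3$ it gives the full chain of length $4$. ∎

The chain depends on $\Phi$ and $\Psi$. This is harmless, since our estimates hold uniformly over chains.

### B. General Hamiltonians

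**Theorem 1 (Modulus of continuity of capacities).** *Let $\mathcal C\in\{Q,P,C,C_{\rm ea},C_\chi\}$ and $E>0$.*

*(a) If $\hat H$ satisfies the Gibbs hypothesis, then for $0<\varepsilon\le1$,*
$$\Delta_{\mathcal C}(\varepsilon)\le2\varepsilon F(E/\varepsilon)+4g(\varepsilon)+3\varepsilon.$$

*(b) If, in addition, $E\ge E_2$ and $\varepsilon\le1/2$, then*
$$\tfrac18\big(\varepsilon F(E/\varepsilon)+h(\varepsilon)\big)\le\Delta_{\mathcal C}(\varepsilon)\le8\big(\varepsilon F(E/\varepsilon)+h(\varepsilon)\big).$$

*(c) If $\hat H$ violates the Gibbs hypothesis, then $\mathcal C$ is discontinuous with respect to $d_E$.*

By (2.1), the bound in (a) tends to zero with $\varepsilon$. It rests on the following estimate, which involves no Hamiltonian.

**Proposition III.2.** *Let $\rho$ have finite entropy and eigenvalues $\lambda_i$. Let $(\pi_i)$ be a probability distribution with $\pi_i>0$ whenever $\lambda_i>0$, and let $s\ge0$. Suppose that $d_\rho(\Phi,\Psi)\le\varepsilon$ with $0<\varepsilon\le1$. Then every alternating information of length $m$ satisfies*
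$$|\mathcal I_\rho(\Phi)-\mathcal I_\rho(\Psi)|\le2\varepsilon s+2\sum_i\lambda_i\Big(\log\frac1{\pi_i}-s\Big)_++m\,g(\varepsilon)+3\varepsilon.$$

*Proof.* We may assume that the right side is finite. Let $\omega,\omega'$ be the outputs of $\Phi,\Psi$ on $\psi_\rho$. Regard $\pi$ as a state on $A'$, diagonal in the Schmidt basis, and let $\pi^{(k)}$ be its image on $Y_k$. We have
$$D(\omega_{BY_k}\|\omega_B\otimes\pi^{(k)})=I(B:Y_k)_\omega+D(\omega_{Y_k}\|\pi^{(k)}).$$
The last term is finite and is the same for $\omega$ and $\omega'$. So we may replace each mutual information by the relative entropy on the left.

*Step 1: truncation.* Fix $\gamma\ge1$. For states $\sigma$ on $BY$ and $\nu$ on $Y$, use (2.5) to split $D(\sigma\|\sigma_B\otimes\nu)$ into
$$D^<=\int_1^\gamma K_t(\sigma\|\sigma_B\otimes\nu)\frac{dt}t+\int_1^\infty K_t(\sigma_B\otimes\nu\|\sigma)\frac{dt}{t^2},\qquad D^>=\int_\gamma^\infty K_t(\sigma\|\sigma_B\otimes\nu)\frac{dt}t.$$
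Both parts are nonnegative, convex in $\sigma$, and nonincreasing along the chain. Let $\mathcal I^<$ and $\mathcal I^>$ be their alternating sums. On every state of $BA'$,
$$0\le\mathcal I^<\le1+\log\gamma.\tag{3.4}$$
Data processing on both factors also gives
$$0\le\mathcal I^>(\omega),\ \mathcal I^>(\omega')\le\int_\gamma^\infty K_t(\psi_\rho\|\rho\otimes\pi)\frac{dt}t.\tag{3.5}$$

*Step 2: the bounded part.* We claim that
$$0\le(1-p)D^<(\sigma_0)+pD^<(\sigma_1)-D^<\big((1-p)\sigma_0+p\sigma_1\big)\le h(p).\tag{3.6}$$
Suppose first that the dimensions are finite and $\nu$ is faithful. Then $D^<+D^>$ equals $-S(Y|B)$ plus a linear function, so its convexity defect is at most $h(p)$. The defects of both parts are nonnegative, which proves (3.6) in this case. By dominated convergence, $D^<$ is continuous in $(\sigma,\nu)$, so (3.6) holds in general.

If $\omega=\omega'$ there is nothing to prove. Otherwise the Jordan decomposition gives states $\xi_\pm$ and $0<\eta\le\varepsilon$ with $\omega+\eta\xi_-=\omega'+\eta\xi_+$. Apply (3.6) with $p=\eta/(1+\eta)$ to both mixtures. For each $k$, the two defects differ by at most $h(p)$. Together with (3.4), this gives
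$$|\mathcal I^<(\omega)-\mathcal I^<(\omega')|\le\varepsilon(1+\log\gamma)+m\,g(\varepsilon).\tag{3.7}$$
No energy or entropy bound on $\xi_\pm$ was needed.

*Step 3: the tail.* Define
$$N(t)=\sum_{i:\,t\pi_i^2<2}\lambda_i,\qquad u(t)=\sum_{i:\,t\pi_i^2\ge2}\frac1{t\pi_i}.$$
Then $u(t)\le\frac12$ and $\int_0^\infty u(t)\,dt/t=\sum_i\pi_i/2=\frac12$.

Write $|\psi_\rho\rangle=|a\rangle+|b\rangle$, where $|a\rangle$ collects the Schmidt terms with $t\pi_i^2\ge2$. Then $\|b\|^2=N(t)$, and the Cauchy–Schwarz inequality gives $|a\rangle\langle a|\le u(t)\,t\,\rho\otimes\pi$. If $u(t)>0$, it follows that
$$\psi_\rho\le\frac{|a\rangle\langle a|}{u(t)}+\frac{|b\rangle\langle b|}{1-u(t)}\le t\,\rho\otimes\pi+\frac{|b\rangle\langle b|}{1-u(t)}.$$
Hence $K_t(\psi_\rho\|\rho\otimes\pi)\le N(t)(1+2u(t))$. This also holds if $u(t)=0$, since then $N(t)=1$.

The function $N$ is right-continuous and decreases to zero. Choose $\gamma=\min\{t\ge1:N(t)\le\varepsilon\}$. The integral in (3.5) is then at most $\varepsilon+\int_\gamma^\infty N(t)\,dt/t$. Combining this with (3.7),
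$$|\mathcal I(\omega)-\mathcal I(\omega')|\le\int_1^\infty\min\{\varepsilon,N(t)\}\frac{dt}t+m\,g(\varepsilon)+2\varepsilon.$$
Splitting the integral at $t=2e^{2s}$ bounds it by $\varepsilon(2s+\log2)+2\sum_i\lambda_i(\log\frac1{\pi_i}-s)_+$. ∎

For the lower bounds we use the following channels. Let $\Pi$ be a projection of finite rank $r\ge1$ and let $|e\rangle$ be an additional output vector. Set
$$\Phi_\Pi(\rho)=\Pi\rho\Pi+\operatorname{Tr}((1-\Pi)\rho)\,|e\rangle\langle e|.$$
Let $\Phi_0$ be the constant channel with output $|e\rangle\langle e|$. Its capacities vanish, and $d_\rho(\Phi_\Pi,\Phi_0)\le\operatorname{Tr}\Pi\rho$.

Consider the input $\rho_q=(1-q)|0\rangle\langle0|+q\Pi/r$, where $\Pi|0\rangle=0$ or $q=1$. For this state and its ensemble of eigenvectors, the channel $\Phi_\Pi$ has
$$I_c=I_p=q\log r,\qquad\chi=q\log r+h(q),\qquad I=2q\log r+h(q).\tag{3.8}$$

*Proof of Theorem 1.* (a) In Proposition III.2, take $\pi_i=e^{-\beta E_i}/Z(\beta)$ and $s=\log Z(\beta)$, and optimize over $\beta$ using (2.1). If $\operatorname{Tr}\hat H\rho\le E$ and $d_\rho(\Phi,\Psi)\le\varepsilon$, we obtain
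$$|\mathcal I_\rho(\Phi)-\mathcal I_\rho(\Psi)|\le2\varepsilon F(E/\varepsilon)+m\,g(\varepsilon)+3\varepsilon.\tag{3.9}$$
Apply Lemma III.1 and take suprema over inputs.

(b) For $\varepsilon\le1/2$ we have $h(\varepsilon)\ge\varepsilon\log(2/\varepsilon)$ and $g(\varepsilon)\le\varepsilon\log(1/\varepsilon)+3\varepsilon\log\frac32$. These imply $4g(\varepsilon)+3\varepsilon\le8h(\varepsilon)$, which gives the upper bound.

Write $\Delta=\Delta_{\mathcal C}(\varepsilon)$. We first show that $\Delta\ge h(\varepsilon)$. Compress the input onto its two lowest levels, which form a qubit of energy at most $E$. For $Q$, $P$ and $C_{\rm ea}$, compare this channel with the same channel followed by a phase flip of probability $\varepsilon$. For $C$ and $C_\chi$, measure the qubit, and compare with the channel that then flips the outcome with probability $\varepsilon$. By the known capacities of the dephasing and binary symmetric channels, the capacity drops by at least $h(\varepsilon)$ in each case.

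Next, let $\Pi_0$ be the spectral projection of $\hat H$ onto $[0,E]$. For $k\ge1$, let $\Pi_k$ be that onto $(2^{k-1}E,2^kE]$. Denote the ranks by $r_k$, and omit indices with $r_k=0$. Markov's inequality and (3.8) with $q=2^{-k}$ give
$$d_E(\Phi_{\Pi_k},\Phi_0)\le2^{1-k},\qquad\mathcal C(\Phi_{\Pi_k})\ge2^{-k}\log r_k.\tag{3.10}$$
By (2.3), $2^{-k}\log r_k\le(1+2^{1-k}/\varepsilon)\Delta$. Equivalently, $\varepsilon\log r_k\le(2+2^k\varepsilon)\Delta$.

Let $\sigma$ have energy at most $E/\varepsilon$, and put $w_k=\operatorname{Tr}\Pi_k\sigma$. Then $\sum_k2^kw_k\le1+2/\varepsilon$. By the Gibbs and Jensen inequalities, the Shannon entropy of $w$ is at most $\sum_kw_k\log2^{k+1}\le\log(5/\varepsilon)$. Pinching $\sigma$ therefore gives
$$\varepsilon S(\sigma)\le\varepsilon\log(5/\varepsilon)+\sum_kw_k\,\varepsilon\log r_k\le2h(\varepsilon)+5\Delta\le7\Delta.$$
Thus $\varepsilon F(E/\varepsilon)+h(\varepsilon)\le8\Delta$.

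(c) If $2^{-k}\log r_k\to0$, then $Z(\beta)\le r_0+\sum_{k\ge1}r_ke^{-\beta2^{k-1}E}$ is finite for all $\beta>0$. So if the Gibbs hypothesis fails, $\limsup_k2^{-k}\log r_k>0$. Then (3.10) shows that $\mathcal C$ is discontinuous at $\Phi_0$. ∎

### C. Bosonic systems

We now assume that the number $\mathcal N(x)$ of eigenvalues in $[0,x]$ satisfies
$$a_1x^\ell\le\mathcal N(x)\le a_2x^\ell\qquad(x\ge1)\tag{3.11}$$
for some $\ell,a_1,a_2>0$. This holds for the number operator of $\ell$ modes, and for any Hamiltonian with a Weyl law of this form. Implied constants in this subsection depend only on $\ell,a_1,a_2$.

**Theorem 2 (Leading terms).** *Assume (3.11). Let $E\ge1$, $0<\varepsilon\le1/2$ and $L=\log(E/\varepsilon)$. Put $c=2$ for $\mathcal C\in\{Q,P,C_{\rm ea}\}$ and $c=1$ for $\mathcal C=C_\chi$. Then*
$$\Delta_{\mathcal C}(\varepsilon)=c\,\ell\,\varepsilon\log\frac E\varepsilon+\varepsilon\log\frac1\varepsilon+\mathcal O\big(\varepsilon\log(2+L)\big).$$
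*For $\mathcal C=C$, the lower bound holds with $c=1$ and the upper bound holds with $c=2$.*

The error is uniform, so the formula is asymptotically tight both as $\varepsilon\to0$ and as $E\to\infty$. Theorem 1 does not suffice here, because its term $4g(\varepsilon)$ is of leading order. The next lemma reduces this to one copy of $g$, using the fact that the two outputs have the same marginal on $A'$.

**Lemma III.3.** *Let $\omega,\omega'$ be states on $BA'$ with a common marginal on $A'$ of finite entropy. Suppose that $\omega+\eta\xi_-=\omega'+\eta\xi_+$ for some $\eta>0$ and states $\xi_\pm$. Suppose also that the marginal $\xi$ of $\xi_\pm$ on $A'$, which is the same for both, has finite entropy. Let $Z$ label the ensemble $\{\omega,\xi_-\}$ with probabilities $\frac1{1+\eta},\frac\eta{1+\eta}$. Then*
$$\mathcal I(\omega)-\mathcal I(\omega')\le\eta\big(\mathcal I(\xi_+)-\mathcal I(\xi_-)\big)+(1+\eta)I(Z:A'|B)\le c\,\eta S(\xi)+g(\eta),\tag{3.12}$$
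*with $c$ as in (3.1).*

*Proof.* For a binary ensemble, the chain rule gives
$$I(B:Y_k|Z)-I(B:Y_k)=I(Z:Y_k|B)-I(Z:Y_k).$$
Take the alternating sum for $\{\omega,\xi_-\}$ and subtract the one for $\{\omega',\xi_+\}$. The terms $I(B:Y_k)$ cancel because the two averages agree. The terms $I(Z:Y_k)$ cancel because the two ensembles agree on $A'$.

In each ensemble, $I(Z:Y_k|B)$ is nonnegative and nonincreasing in $k$. Its alternating sum therefore lies in $[0,I(Z:A'|B)]$. This proves the first inequality. The second follows from (3.1) and $I(Z:A'|B)\le h(\eta/(1+\eta))$. ∎

*Proof of Theorem 2.* *Step 1: the upper bound, for all $0<\varepsilon\le1$.* By Lemma III.1, it suffices to bound $\mathcal I(\omega)-\mathcal I(\omega')$, where $\omega\ne\omega'$ are the two outputs on $\psi_\rho$ and $\operatorname{Tr}\hat H\rho\le E$. For $C_\chi$ we use the chain $A'\to X$ directly, so that $c=1$.

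Let $J=\sum_{i\ge1}i\,|i\rangle\langle i|$ in the Schmidt basis of $A'$. Since $i\le a_2(1+E_i)^\ell$, we have $\sum_i\lambda_i\,i^{1/\ell}\le\mu$ with $\mu=a_3E$. Take the constant $a_3$ so large that $\log a_3\ge\max\{1,1/\ell\}$. Put
$$v_0=\ell\log(\mu/\varepsilon),\qquad\Lambda=cv_0+\log(1/\varepsilon),\qquad\kappa=c/\Lambda.$$
Then $\kappa\le1/v_0\le\min\{1,1/\ell\}$.

For $0\le s\le1/\ell$, the operator $\Xi_s=J^{s/2}(\omega-\omega')J^{s/2}$ is trace class and has trace zero. Moreover, $\|\Xi_0\|_1\le2\varepsilon$ and $\|\Xi_{1/\ell}\|_1\le2\mu$. The three-lines theorem, applied to $z\mapsto J^{-z/2}\,\Xi_{1/\ell}\,J^{-z/2}$ on $0\le\operatorname{Re}z\le1/\ell$, gives
$$\|\Xi_\kappa\|_1\le2\varepsilon(\mu/\varepsilon)^{\kappa\ell}=2\varepsilon e^{\kappa v_0}.$$

We use the weighted Jordan decomposition
$$\eta\,\xi_\pm=J^{-\kappa/2}(\Xi_\kappa)_\pm J^{-\kappa/2}.$$
These two positive operators differ by $\omega-\omega'$, so they have a common trace $\eta$ and a common marginal $\eta\xi$. Define $v\ge0$ by $e^{\kappa v}=\operatorname{Tr}J^\kappa\xi$. Then $\eta e^{\kappa v}=\frac12\|\Xi_\kappa\|_1\le\varepsilon e^{\kappa v_0}$. With $y=\eta/\varepsilon$, this yields
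$$y\le e,\qquad cv\le cv_0+\Lambda\log(1/y).$$
Consequently,
$$c\eta v+\eta\log\frac1\eta\le\varepsilon y\Big(\Lambda+(\Lambda+1)\log\frac1y\Big)\le\varepsilon(\Lambda+1)\,y\log\frac ey\le\varepsilon(\Lambda+1).$$
Lemma A.1 gives $S(\xi)\le v+\frac12\log(1/\kappa)+1$. Also $g(\eta)\le\eta\log(1/\eta)+\eta+\eta^2$. Hence the right side of (3.12) is at most $\varepsilon\Lambda+\mathcal O(\varepsilon\log(2+\Lambda))$. Since $\log(1/\varepsilon)\le L$, this is the claimed upper bound.

*Step 2: a narrow energy window.* Put $\Lambda_0=c\ell L+\log(1/\varepsilon)$. Choose $b>2$ with $a_2b^{-\ell}\le a_12^{-\ell-1}$. If $E/\varepsilon<b$, then $\Lambda_0=\mathcal O(1)$ and the lower bound is trivial.

Otherwise, $(E/(b\varepsilon),E/(2\varepsilon)]$ contains at least $\frac12a_1(E/(2\varepsilon))^\ell$ eigenvalues. Cover it by $\mathcal O(L)$ intervals $(x,(1+1/L)x]$ with $E/(b\varepsilon)\le x\le E/(2\varepsilon)$. For one of them, the spectral projection $\Pi$ has rank $r$ with
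$$\log r\ge\ell L-\mathcal O(\log(2+L)).$$
Let $p=\min\{1,E/x\}\in[2\varepsilon,b\varepsilon]$ and $q=pL/(L+1)$. Every admissible state has $\operatorname{Tr}\Pi\rho\le p$, and $\rho_q$ is admissible. Since $(p-q)\Lambda_0=\mathcal O(\varepsilon)$,
$$q\big(c\log r+\log(1/q)\big)\ge p\Lambda_0-\mathcal O(\varepsilon\log(2+L)).\tag{3.13}$$

*Step 3: two channels.* We claim that, for some $\varepsilon'\in[\varepsilon,b\varepsilon]$ with $\varepsilon'\le1$,
$$\Delta_{\mathcal C}(\varepsilon')\ge\varepsilon'\Lambda_0-\mathcal O(\varepsilon\log(2+L)).\tag{3.14}$$
For $C_{\rm ea}$, $C_\chi$ and $C$, compare $\Phi_\Pi$ with $\Phi_0$. Then (3.8) and (3.13) give (3.14) with $\varepsilon'=p$.

For $Q$ and $P$, put $V=|0\rangle\langle0|+\Pi/\sqrt2$ and $\Pi'=1-|0\rangle\langle0|-\Pi$. Define
$$\Phi(\rho)=V\rho V+\tfrac12\Pi\rho\Pi+\operatorname{Tr}(\Pi'\rho)\,|0\rangle\langle0|,$$
$$\Psi(\rho)=V\rho V+\operatorname{Tr}\big((\tfrac12\Pi+\Pi')\rho\big)\,|0\rangle\langle0|.$$
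These channels satisfy $d_E(\Phi,\Psi)\le p/2$.

The channel $\Psi$ first resets the range of $\Pi'$ to $|0\rangle$. It then applies the channel with Stinespring isometry
$$|0\rangle\mapsto|0\rangle|0\rangle,\qquad|\phi\rangle\mapsto\big(|\phi\rangle|0\rangle+|0\rangle|\phi\rangle\big)/\sqrt2\quad(\phi\in\operatorname{ran}\Pi).$$
This isometry is symmetric in the output and the environment. So $\Psi$ is antidegradable, and (2.2) gives $Q(\Psi)=P(\Psi)=0$.

On the other hand, $\Phi(\rho_q)=\rho_q$. On this input, the environment of $\Phi$ is a qubit with diagonal $(1-q/2,q/2)$. Therefore
$$Q(\Phi),\,P(\Phi)\ge I_c(\rho_q,\Phi)\ge q\log r+h(q)-h(q/2)\ge\frac q2\Big(2\log r+\log\frac1q-\log(2e)\Big).$$
By (3.13), this proves (3.14) with $\varepsilon'=p/2$.

*Step 4: adjusting the distance.* Let $\delta=\varepsilon'-\varepsilon\le b\varepsilon$. If $\delta=0$ we are done. Otherwise, Step 1 and the inequality $\delta(\log(\varepsilon/\delta))_+\le\varepsilon$ give
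$$\Delta_{\mathcal C}(\delta)\le\delta\Lambda_0+\mathcal O(\varepsilon\log(2+L))$$
for $\mathcal C\ne C$. Subtract this from (3.14) and use (2.3).

For $C$, follow $\Phi_\Pi$ by a measurement in the basis consisting of $|e\rangle$ and eigenvectors of $\hat H$. This leaves $\chi$ in (3.8) unchanged. Every channel on the segment from this channel to $\Phi_0$ is classical, so $C=C_\chi$ along the segment. Dividing the segment as above gives the lower bound with $c=1$. ∎

**Remark 1.** For one bosonic mode and fixed $E\ge1$, the tight entropy bound of [2] is asymptotic to $2\varepsilon\log(1/\varepsilon)$. The Holevo capacity has the same coefficient $2$. The quantum, private and entanglement-assisted capacities have coefficient $3$.

### D. The FA-property

**Theorem 3 (Finite entropy is the exact condition).** *If $S(\rho)<\infty$, there is a function $\Theta_\rho$ with $\Theta_\rho(\varepsilon)\to0$ as $\varepsilon\to0$ such that*
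$$\tfrac1n\big|\mathcal J(\Phi^{\otimes n})-\mathcal J(\Psi^{\otimes n})\big|\le\Theta_\rho\big(d_\rho(\Phi,\Psi)\big).$$
*This holds for all channels, all $n$, each $\mathcal J\in\{I,I_c,\chi,I_p\}$ and all inputs with mean marginal $\rho$. If $S(\rho)=\infty$, then $\Phi\mapsto I(\rho,\Phi)$ is discontinuous under strong convergence.*

Strong convergence $\Phi_k\to\Phi$ implies $d_\rho(\Phi_k,\Phi)\to0$, as one sees by truncating the Schmidt decomposition. So the first assertion includes continuity in the topology used in [11].

*Proof.* Apply Lemma III.1 and Proposition III.2 with $\pi_i=\lambda_i$. We may take
$$\Theta_\rho(\varepsilon)=2\inf_{s\ge0}\Big[\varepsilon s+\sum_i\lambda_i\Big(\log\frac1{\lambda_i}-s\Big)_+\Big]+4g(\varepsilon)+3\varepsilon.$$
The sum tends to zero as $s\to\infty$ by dominated convergence, so $\Theta_\rho(\varepsilon)\to0$.

If $S(\rho)=\infty$, choose disjoint finite blocks of indices,, on each of which $\sum\lambda_i\log(1/\lambda_i)\ge1$. Let $\Pi_k$ project onto the eigenvectors in the $k$th block. Then $\Phi_{\Pi_k}\to\Phi_0$ strongly. Measuring both systems in the Schmidt basis shows that $I(\rho,\Phi_{\Pi_k})\ge1$, whereas $I(\rho,\Phi_0)=0$. ∎

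### E. Approximately degradable channels

Sutter, Scholz, Winter and Renner [20] bounded $Q$ and $P$ by single-letter expressions for approximately degradable channels. Their error depends on the dimension of the environment. The bosonic version in [21] depends instead on its energy. Our estimates make both unnecessary.

**Corollary III.4.** *Let $\hat H$ satisfy the Gibbs hypothesis. Suppose that $d_E(\Phi^c,\mathcal D\Phi)\le\varepsilon$ for some channel $\mathcal D$ and $0<\varepsilon\le1$. With $\delta=2\varepsilon F(E/\varepsilon)+2g(\varepsilon)+3\varepsilon$,*
$$Q^{(1)}(\Phi)\le Q(\Phi)\le Q^{(1)}(\Phi)+\delta,\qquad P(\Phi)\le Q(\Phi)+\delta/2.$$

*Proof.* Put $U_n(\rho)=I(\rho,\Phi^{\otimes n})-I(\rho,(\mathcal D\Phi)^{\otimes n})$. Lemma III.1 and (3.2) give
$$U_n(\rho)\le nU_1(\bar\rho).\tag{3.15}$$
By (2.2), (3.3) and (3.9) with $m=2$, every admissible input satisfies
$$|2I_c(\rho,\Phi^{\otimes n})-U_n(\rho)|\le n\delta.\tag{3.16}$$
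Hence $\frac1nI_c(\rho,\Phi^{\otimes n})\le I_c(\bar\rho,\Phi)+\delta$, which proves the bound on $Q$.

For an admissible ensemble, (2.2) and data processing give
$$2\sum_xp_xI_c(\rho_x,\Phi^{\otimes n})\ge(M_2-M_3)\big((\mathcal D\Phi)^{\otimes n}\big)-(M_2-M_3)\big((\Phi^c)^{\otimes n}\big).$$
By (3.3), the right side is $n$ times the change of an alternating information of length $2$. It is thus at least $-n\delta$, which proves the bound on $P$. ∎

### F. Finite dimensions

In this subsection there is no energy constraint, and the distance between channels is $\frac12\|\Phi-\Psi\|_\diamond$.

**Theorem 4.** *Let $\dim A=d$ with $2\le d<\infty$, and let $0<\varepsilon\le1$. Each of the five capacities satisfies*
$$\Delta_{\mathcal C}(\varepsilon)\le\varepsilon\log(d^2-1)+g(\varepsilon).$$
*For channels with output dimension $d_B$, the bound $2\varepsilon\log d_B+g(\varepsilon)$ also holds. For $\mathcal C\in\{Q,P\}$ and $\varepsilon\le1/2$,*
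$$\Delta_{\mathcal C}(\varepsilon)=\varepsilon\log(d^2-1)+h(\varepsilon)+\mathcal O\big(\varepsilon^{3/2}\log(d/\varepsilon)\big),$$
*with an absolute implied constant.*

*Proof.* By Lemma III.1, the upper bounds reduce to bounds on $\mathcal I(\omega)-\mathcal I(\omega')$. Apply Lemma III.3 to the ordinary Jordan decomposition, so that $\eta\le\varepsilon$. Since $0\le\mathcal I(\xi_\pm)\le2\log\min\{d,d_B\}$, we obtain the bound in $d_B$. We also see that $\mathcal I$ is continuous on states with a fixed marginal on $A'$.

For the bound in $d$, we may therefore take $B$ finite-dimensional by truncating the output. We may also take $\omega_B$ faithful, by mixing both states with the same product state. Both $\xi_\pm$ are obtained from a purification $\psi$ of $\xi$ by channels into $B$. Two applications of (3.2) give
$$\mathcal I(\xi_+)-\mathcal I(\xi_-)\le\mathcal I(\psi)-\mathcal I(\xi_-)\le S(\xi)+S(A'|B)_{\xi_-}.$$
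Put $\Omega=(\omega+\eta\xi_-)/(1+\eta)$. Expanding $I(Z:A'|B)$ in (3.12) yields
$$\mathcal I(\omega)-\mathcal I(\omega')\le\eta\log d+(1+\eta)S(A'|B)_\Omega-S(A'|B)_\omega.$$

We now use the comparison state of [10],
$$\tau=(1-\alpha)\omega+\alpha\,\omega_B\otimes1/d,\qquad\alpha(1-d^{-2})=\frac\eta{1+\eta}.$$
Here $0<\alpha\le1$ and $\tau_B=\omega_B$. Since $\omega\le d\,\omega_B\otimes1$, we have $\tau\ge\omega/(1+\eta)$, and hence $D(\omega\|\tau)\le\log(1+\eta)$. Operator monotonicity of the logarithm gives $\log\tau_B-\log\tau\le\log(d/\alpha)$. By data processing,
$$(1+\eta)S(A'|B)_\Omega\le\operatorname{Tr}\big[(\omega+\eta\xi_-)(\log\tau_B-\log\tau)\big]\le S(A'|B)_\omega+\log(1+\eta)+\eta\log\frac d\alpha.$$
Thus $\mathcal I(\omega)-\mathcal I(\omega')\le\eta\log(d^2-1)+g(\eta)$, which is increasing in $\eta$.

For the lower bound, compare the identity with the depolarizing channel $\Phi$ that applies a uniformly random nontrivial Weyl operator with probability $\varepsilon$. This channel has
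$$I_c(1/d,\Phi)=\log d-\varepsilon\log(d^2-1)-h(\varepsilon).$$
We use the degrading map $\mathcal D=\Phi^c$ of Leditzky, Leung and Smith [22]. The Stinespring isometry of $\Phi$ is within $\sqrt{2\varepsilon}$ of one for the identity. So $\Phi^c$ is within $\mathcal O(\sqrt\varepsilon)$ of a constant channel $\mathcal R$, and
$$\|\Phi^c-\Phi^c\Phi\|_\diamond=\|(\Phi^c-\mathcal R)(\mathrm{id}-\Phi)\|_\diamond=\mathcal O(\varepsilon^{3/2}).$$
With the upper bound just proved in place of (3.9), the proof of Corollary III.4 applies with $\delta=\mathcal O(\varepsilon^{3/2}\log(d/\varepsilon))$.

By covariance, $U_1$ is unitarily invariant. Applying (3.15) to the tensor product of the $d^2$ Weyl conjugates of $\rho$ gives $U_1(\rho)\le U_1(1/d)$. Hence (3.16) and the bound $P\le Q+\delta/2$ give
$$Q(\Phi),\,P(\Phi)\le I_c(1/d,\Phi)+\tfrac32\delta.$$
Both capacities of the identity equal $\log d$, and $g(\varepsilon)-h(\varepsilon)=\mathcal O(\varepsilon^2)$. This completes the proof. ∎

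## IV. Conclusion and open questions

**Conclusion.** For an input Hamiltonian with discrete spectrum, the five capacities are continuous on the set of all channels exactly when the Gibbs hypothesis holds. For $E\ge E_2$ and $\varepsilon\le1/2$, their moduli are comparable to $\varepsilon F(E/\varepsilon)+h(\varepsilon)$. The moduli of the quantum and private capacities can be found to leading order for bosonic inputs, and up to $o(\varepsilon)$ for finite inputs, despite the regularization in their definitions.

**Future directions.**

1. Determine the leading constant for the classical capacity. Any example exceeding the Holevo constant must use nonadditivity of $C_\chi$.
2. Decide whether the error in Theorem 2 can be reduced to $\mathcal O(\varepsilon)$.
3. Find the leading constants when $F(E)$ grows like a power of $E$.
4. Obtain comparable bounds for capacities assisted by two-way communication, where Lemma III.1 does not apply.

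## Appendix: A moment bound

**Lemma A.1.** *Let $J=\sum_{i\ge1}i\,|i\rangle\langle i|$ and $0<\kappa\le1$. If a state $\xi$ satisfies $\operatorname{Tr}J^\kappa\xi=e^{\kappa v}<\infty$, then $S(\xi)\le v+\frac12\log(1/\kappa)+1$.*

*Proof.* Put $n=1/\kappa$ and $\beta=ne^{-\kappa v}$. Comparison with an integral gives $\sum_{i\ge1}e^{-\beta i^\kappa}\le\Gamma(n+1)\beta^{-n}$. The Gibbs variational principle then yields
$$S(\xi)\le n+\log\Gamma(n+1)-n\log n+v.$$
Now use Stirling's bound $\log\Gamma(n+1)\le(n+\frac12)\log n-n+1$, valid for real $n\ge1$. ∎
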